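# Tractable Bayesian Translations for Ontology Languages of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract—** An ontology can be turned into a Bayesian network (BN) by conditioning on its axioms, but inference may then be hard to approximate even when logical reasoning is easy. We show that a suitable choice of distribution avoids this for every fixed finite-domain constraint language with constants that has bounded width, that is, in which local consistency decides satisfiability. The work has three parts. 1) We rank the models of an ontology, using polynomially many ranks, so that every satisfiable partial assignment has a unique lowest completion. 2) We obtain a polynomial-time translation into a BN that gives positive probability exactly to the models and has a deterministic fully polynomial approximation scheme for conditional probabilities of partial assignments. Rational probability annotations that hold in some distribution with this support can be met exactly at polynomial size, although we do not find that network efficiently. 3) For conservative languages, including all Boolean ones, we prove that such rankings exist only under bounded width.

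**Index Terms—** Bayesian Networks, Bounded Width, Constraint Satisfaction, Ontology, Ranking Functions.

## I. INTRODUCTION AND MOTIVATION

Ding, Peng and Pan [1] translate an OWL taxonomy into a BN in which control nodes enforce the logical relations. Reasoning takes place under the event $CT$ that all control nodes are true. They test a description $e$ for satisfiability by checking whether $P(e\mid CT)$ is positive, and they measure overlap and similarity by further posterior probabilities. They leave algorithms for these tasks to future work.

There is a serious obstacle. Under the uniform distribution on the models, approximating such probabilities is NP-hard even when all axioms are disjointness axioms [2]. The designer, however, supplies only a few probabilities, and the rest of the distribution is free. This raises the following question. *When logical reasoning is tractable, is there some small BN, supported exactly on the models, in which probabilistic reasoning is tractable too?*

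We answer yes, for inference with small relative error, in every language of bounded width. We first fix the setting.

### A. Ontologies as Constraint Systems

Let $D$ be a set of $d\ge2$ values. A *language* $\Gamma$ is a finite set of relations on $D$ containing equality and all singletons. It is fixed in all complexity bounds. It is *conservative* if it contains every nonempty proper subset of $D$, which is automatic when $d=2$.

An *ontology* $O$ consists of nodes $V=\{1,\dots,n\}$ and axioms, each applying a relation of $\Gamma$ to a tuple of nodes. Its *models* are the satisfying assignments. They form a set $R\subseteq D^V$, which we assume nonempty. For $d=2$ the nodes are concept classes, and a model lists the classes of one individual. Larger domains describe attributes with enumerated values. As in [1], relations between individuals are not treated. *Evidence* is an assignment of values to some of the nodes.

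Let $k_0$ be at least the largest arity in $\Gamma$. A *$k_0$-strategy* is a family of nonempty sets $Z_T\subseteq D^T$, $1\le|T|\le k_0$, such that the tuples of $Z_T$ satisfy the axioms within $T$, and $Z_T$ projects onto $Z_{T'}$ whenever $T'\subseteq T$. The language has *bounded width* if, for some $k_0$, every set of axioms with a $k_0$-strategy is satisfiable.

Equivalently, a Datalog rule engine detects every inconsistency [3]. Examples are the Horn fragment of OWL taxonomies (subclass, equivalence, disjointness, intersection) and the 2-CNF fragment (complement in place of intersection). In general, bounded width holds exactly when $\Gamma$ cannot simulate linear equations over a nontrivial finite abelian group [4].

### B. Bayesian Networks

A distribution on $D^V$ is *faithful* if its support is exactly $R$. This is what makes the satisfiability test of [1] correct. A BN *represents* $P$ if its variables include $V$ and their distribution given $CT$ is $P$.

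The size of a BN includes the bits of its rational table entries. A BN of polynomial size therefore cannot represent positive probabilities below $2^{-\mathrm{poly}}$. Meeting this restriction is the main difficulty.

Section II states the results. Section III develops a tool based on tree unfoldings. Section IV constructs the ranking and proves the lower bound. Section V builds the network and treats reasoning. Section VI discusses related work and open questions.

## II. ENCODING PROBABILITIES BY RANKS

Following Spohn [5], we record the order of magnitude of a probability as an integer rank.

**Definition 2.1.** A ranking $\kappa:R\to\mathbb N$ is *decisive* if, for every satisfiable evidence $e$, exactly one model of $e$ has the least rank among the models of $e$.

Numbering all assignments lexicographically gives a decisive ranking. But it uses exponentially many ranks, and so leads to doubly exponentially small probabilities. We need polynomially many ranks that break ties for exponentially many pieces of evidence at once.

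**Theorem 1.** *If $\Gamma$ has bounded width, every ontology has a decisive ranking $\kappa$ with values below $(2^dn)^{2d-2}$. The rank of a given model, and the lowest model of given satisfiable evidence, are computable in polynomial time.*

An *approximation scheme* for $P$ is a deterministic algorithm that takes evidence $e$, satisfiable evidence $f$, and $0<\delta<1$. It returns $P(e\mid f)$ within a factor $1+\delta$, in time polynomial in the input size and $1/\delta$.

**Theorem 2.** *Let $\Gamma$ have bounded width.*

*(a) From $O$ one can construct in polynomial time a BN representing a faithful distribution $P_0$ that has an approximation scheme. Every satisfiable evidence has a model of posterior probability at least $2/3$, which can be found in polynomial time.*

*(b) Suppose some faithful distribution satisfies the annotations $P(e_j\mid f_j)=r_j$, $1\le j\le m$, where the $r_j$ are rational. Then they are satisfied exactly by a faithful distribution that is represented by a BN of polynomial size. This distribution has an approximation scheme that uses a stored table of polynomial size.*

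Sizes in (b) are measured against $O$ together with its annotations. We do not claim that the network and table in (b) can be found efficiently.

**Theorem 3.** *Let $\Gamma$ be conservative and not of bounded width. For every $m$ there is an ontology with $O(m)$ nodes and axioms on which every decisive ranking takes at least $2^m$ values. If a faithful distribution on it gives every satisfiable evidence a model of posterior probability at least $2/3$, then some model has probability at most $2^{1-2^m}$.*

## III. STRUCTURAL UNFOLDING

A *polymorphism* is an operation on $D$ that preserves every relation of $\Gamma$. We regard $D$ as an algebra whose operations are all the polymorphisms. They are idempotent, because $\Gamma$ contains the singletons. An *algebra* below is anything obtained from $D$ by finite products, nonempty subalgebras and homomorphic images. The subalgebras of powers of $D$ are exactly the nonempty relations definable from $\Gamma$ by conjunction and existential quantification [6].

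Until Subsection IV.F, $\Gamma$ has bounded width. Adding finitely many definable relations preserves this property [7], so we add all subalgebras of $D$ to $\Gamma$. Fix $k_0$ for the enlarged language and put $k=k_0+1$.

A *region* is a nonempty set $K=R\cap\prod_iW_i$, where each $W_i$ is a subalgebra of $D$. Subscripts denote projections, and a region is stored as the list $(K_i)_{i\in V}$. All projections $K_T$ with $|T|\le k$ can be computed in polynomial time by satisfiability tests. We write $K[e]$ for the set of models of $e$ in $K$. Throughout this section $E=K[e]$ is nonempty.

**Definition 3.1.** A *tree* $U$ is a finite tree whose vertices $u$ carry labels $T(u)\subseteq V$, $1\le|T(u)|\le k$, such that adjacent labels are comparable under inclusion. The algebra $K^U\subseteq\prod_uK_{T(u)}$ consists of the tuples in which adjacent entries agree on their common nodes.

Each $x\in K$ lifts to $x^U=(x_{T(u)})_u\in K^U$. Hence $K^U$ projects onto $K_{T(u)}$ at every vertex.

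A vertex is *observed* if its label is $\{j\}$ for a node $j$ assigned by $e$. Let $\pi$ be the projection of $K^U$ to the observed vertices. Let $E^U$ be the fiber of $\pi$ on which these vertices take the values given by $e$. For a subalgebra $B$ of $K^U$, put
$$\widehat B=\pi^{-1}(\pi(B)). \tag{1}$$
This is a subalgebra containing $B$. It contains $E^U$ whenever $B$ contains the lift of an element of $E$.

**Lemma 1.** *Every tree $U$ is a subtree of a tree $U^+$ such that $(E^{U^+})_u=E_i$ for each vertex $u$ of $U$ with a singleton label $\{i\}$.*

*Proof.* For a label $T$, let $Z_T$ be the intersection of the root projections of $E^{U'}$ over all trees $U'$ with root label $T$. Lifting shows that $E_T\subseteq Z_T$. Identifying the roots of several trees intersects their root projections. By finiteness, a single tree $U_T$ therefore attains $Z_T$.

For $T'\subset T$, join the roots of $U_T$ and $U_{T'}$ by an edge. The new tree can be rooted at either end of this edge, so neither projection can shrink. Thus $Z_T$ projects onto $Z_{T'}$.

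Let $v\in Z_{\{i\}}$. The sets
$$\{z_T: z\in Z_{T\cup\{i\}},\ z_i=v\},\qquad 1\le|T|\le k_0,$$
form a $k_0$-strategy for the axioms defining $K$, together with $e$ and $x_i=v$. Bounded width gives $v\in E_i$. Hence $Z_{\{i\}}=E_i$.

Form $U^+$ by attaching a copy of $U_{\{i\}}$ at each vertex of $U$ labelled $\{i\}$. The projection there is contained in $E_i$, and lifting gives equality. □

**Definition 3.2.** A *list system* $\mathcal L$ for $x\in K$ gives each node $i$ a set $\mathcal L_i$ of subalgebras of $K_i$, with $\{x_i\}\in\mathcal L_i$. A subalgebra $B$ of $K^U$ is *admissible* if $x^U\in B$ and $B_u\in\mathcal L_i$ whenever $T(u)=\{i\}$. Let $\mathcal L_i^*$ be the set of all $W$ such that every tree with root label $\{i\}$ has an admissible subalgebra with root projection $W$.

Clearly $\{x_i\}\in\mathcal L_i^*\subseteq\mathcal L_i$. The projection of an admissible subalgebra to a subtree is admissible. The definition does not involve the evidence.

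**Lemma 2.** *The sets $\mathcal L_i^*$ are computable in polynomial time. For each $i$ there is one tree on which the admissible root projections are exactly the members of $\mathcal L_i^*$.*

*Proof.* The *candidates* at a label $T$ are the subalgebras of $K_T$ that contain $x_T$ and, if $T=\{i\}$, belong to $\mathcal L_i$. There are boundedly many per label. Candidates at comparable labels *match* if one is the projection of the other. Repeatedly delete a candidate that has no surviving match at some comparable label. This takes polynomial time.

Starting from a survivor at the root, we can assign matching survivors to all vertices of any tree. The tuples of $K^U$ that lie in these sets form a subalgebra containing $x^U$. Because $U$ is a tree, its projections are exactly the assigned sets. It is therefore admissible.

Conversely, each deleted candidate is excluded as a root projection by some tree. Argue by induction on the time of deletion. If $W$ at $T$ lost all its matches at $T'$, take an edge from a root labelled $T$ to a vertex labelled $T'$, and attach there the trees that exclude those matches.

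Thus $\mathcal L_i^*$ is the set of survivors at $\{i\}$. Identifying the roots of the trees that exclude the other candidates at $\{i\}$ proves the last assertion. □

**Lemma 3.** *Let $\mathcal L,\mathcal L'$ be list systems for $x,y\in E$, respectively. Suppose that for every tree $U$ and every $\mathcal L$-admissible $B$ on $U^+$,*
$$\widehat B_u\in\mathcal L'_j\quad\text{whenever }u\in U,\ T(u)=\{j\}. \tag{2}$$
*Then for each $W\in\mathcal L_i^*$ there is $W'\in(\mathcal L')_i^*$ with $W\cup E_i\subseteq W'$. Moreover, $W'$ is one of the sets $\widehat B_u$ in (2), with $j=i$.*

*Proof.* Take the tree $U$ given by Lemma 2 for $\mathcal L'$ and $i$. Choose an $\mathcal L$-admissible $B$ on $U^+$ with root projection $W$. Then $\widehat B$ contains $E^{U^+}$, and hence $y^{U^+}$. By (2), its projection to $U$ is $\mathcal L'$-admissible. Its root projection is the required $W'$. □

## IV. CONSTRUCTING THE RANKING

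To rank a model $x$, we shrink a region around it in $d-1$ rounds, recording two scores per round. The construction sees only $x$. We will show that, for any evidence, all models still tied for the lowest score pass to the same next region.

### A. Brief Introduction to Stable Subalgebras

We use Brady's theorem on the existence of stability concepts [8], which builds on Zhuk's strong subalgebras [9]. It applies to classes of finite idempotent algebras that are closed under the three constructions above and are affine-free. Our algebras form such a class because $\Gamma$ has bounded width [7].

**Stability Theorem** [8]. *There is a relation $B\prec A$ ("$B$ is stable in $A$") between algebras and their subalgebras with the following properties.*

- *(S1) If $C\prec B\prec A$, then $C\prec A$.*
- *(S2) If $B,C\prec A$ and $B\cap C\ne\emptyset$, then $B\cap C\prec B$.*
- *(S3) Under a surjective homomorphism, images and preimages of stable subalgebras are stable.*
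- *(S4) Three pairwise intersecting stable subalgebras of $A$ have a common element.*
- *(S5) Every algebra $A$ has a stable element, that is, an $a$ with $\{a\}\prec A$.*

We use these consequences freely.

- We have $A\prec A$, by pulling back from a one-element algebra.
- Nonempty intersections of stable subalgebras are stable, by (S1) and (S2). By induction, (S4) therefore holds for any finite family.
- If $G\prec E$, the stable elements of $G$ are exactly the stable elements of $E$ that lie in $G$.
- An element of a subalgebra $B$ of a product is stable in $B$ exactly when each coordinate is stable in the corresponding projection of $B$. Take images for one direction, and intersect preimages for the other.

The restriction of $\prec$ to subalgebras of $D$ is a fixed finite table. Fix orders on $D$ and on its subsets, to which the word "first" will refer.

A canonical stable element $a(K)$ of a region $K$ is computed as follows. For $i=1,\dots,n$, fix node $i$ to the first stable value in the current $i$-th projection. The result is stable by (S3) and (S1).

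### B. First Step: Making the Evidence Stable

For $x\in K$, use the lists
$$\mathcal L_i(x)=\{W\text{ a subalgebra of }K_i:\ \{x_i\}\prec W\}.$$
Let $\mathcal F_i(K,x)$ consist of all subsets of members of $\mathcal L_i^*(x)$. The first score is
$$\alpha(K,x)=\sum_i\bigl(2^d-|\mathcal F_i(K,x)|\bigr). \tag{3}$$

We also define a region $\operatorname{Hull}(K,x)$. Let $W_i$ be the first inclusion-maximal member of $\mathcal F_i(K,x)$. If $W_i=K_i$ for all $i$, return $K$. Otherwise replace $K$ by $K\cap\prod_iW_i$ and repeat. Each $W_i$ belongs to $\mathcal L_i(x)$, so $x$ stays in the region. There are at most $nd$ repetitions.

**Lemma 4.** *Let $E=K[e]\neq\emptyset$. The minimizers of $\alpha(K,\cdot)$ on $E$ are exactly the stable elements of $E$. They all have the same hull $H$, and $E\prec H$.*

*Proof.* Let $x\in E$, and let $y$ be stable in $E$. First we verify (2) for $\mathcal L(x)$ and $\mathcal L(y)$.

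Let $B$ be $\mathcal L(x)$-admissible on $U^+$. Each coordinate of $\pi(x^{U^+})$ is stable in the corresponding projection of $\pi(B)$, so this tuple is stable in $\pi(B)$. Its preimage under the surjection $\widehat B\to\pi(B)$ is $E^{U^+}$. Hence $E^{U^+}\prec\widehat B$. By (S3) and Lemma 1,
$$\{y_j\}\prec E_j\prec\widehat B_u\qquad(u\in U,\ T(u)=\{j\}).$$
This proves (2), and Lemma 3 gives:
$$\text{each }W\in\mathcal L_i^*(x)\text{ is contained in some }W'\in\mathcal L_i^*(y)\text{ with }E_i\prec W'. \tag{4}$$

Second, we identify the minimizers. By (4), $\mathcal F_i(K,x)\subseteq\mathcal F_i(K,y)$ for all $i$. So every stable $y$ minimizes $\alpha$, and all stable $y$ have the same families $\mathcal F_i$.

If $x$ also minimizes $\alpha$, all these inclusions are equalities. Apply (4) to a maximal member $W$ of $\mathcal F_i(K,x)$. Maximality forces $W'=W$, so $E_i\prec W$. Since also $\{x_i\}\prec W$, (S2) gives $\{x_i\}\prec E_i$. This holds for every $i$, so $x$ is stable in $E$.

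Finally, consider the hull of a stable $y$. We have shown that the chosen sets $W_i$ do not depend on $y$ and contain $E_i$. The next region is therefore independent of $y$, and its set of models of $e$ is still $E$. By induction the same holds for the final region $H$. At termination $\{y_j\}\prec H_j$ for all $j$. The set $E$ is the intersection in $H$ of the preimages of $\{y_j\}$ over the nodes $j$ assigned by $e$. Hence $E\prec H$. □

### C. Second Step: Shrinking Every Domain

Let $H$ be a region and $a=a(H)$. For $v\in H_i$, let $[v]_i$ be the least stable subalgebra of $H_i$ containing both $a_i$ and $v$. In particular $[a_i]_i=\{a_i\}$. For $x\in H$, the second score is
$$\beta(H,x)=\sum_i\bigl|[x_i]_i\bigr|. \tag{5}$$

Now apply Section III to $H$, with the lists
$$\mathcal N_i(x)=\{W\text{ a subalgebra of }H_i:\ x_i\in W,\text{ and }x_i\in[v]_i\text{ for all }v\in W\}.$$
Informally, $x_i$ is a point of $W$ nearest to $a_i$. Let $M_i$ be the first maximal member of $\mathcal N_i^*(x)$, and set
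$$\operatorname{Next}(H,x)=H\cap\prod_i\bigl(M_i\cap[x_i]_i\bigr). \tag{6}$$

This region contains $x$. If $x_i=a_i$, its $i$-th projection is $\{a_i\}$. If $x_i\ne a_i$, then $a_i\notin M_i$. Thus **every projection becomes a singleton or strictly shrinks.**

**Lemma 5.** *Suppose $E=H[e]\prec H$. The minimizers of $\beta(H,\cdot)$ on $E$ form a subalgebra $G\prec E$. The region $K'=\operatorname{Next}(H,x)$ is the same for all $x\in G$, and $K'[e]=G$.*

*Proof.* Put
$$J_i=\bigcap_{v\in E_i}[v]_i,\qquad G=E\cap\prod_iJ_i. \tag{7}$$
Consider the sets $\{z\in H:z_i\in[v]_i\}$ for $i\in V$ and $v\in E_i$. They are stable in $H$, all contain $a$, and each meets $E$. By (S4), $G$ is nonempty, and by (S2), $G\prec E$.

For $x\in E$ we have $[x_i]_i\supseteq J_i$. Since $J_i$ is stable and contains $a_i$, equality holds exactly when $x_i\in J_i$. So $G$ is the set of minimizers.

Next let $x,y\in G$. We verify (2) for $\mathcal N(x)$ and $\mathcal N(y)$. Let $B$ be $\mathcal N(x)$-admissible on $U^+$, and let $u\in U$ have label $\{i\}$. Certainly $y_i\in\widehat B_u$. Given $v\in\widehat B_u$, we must show that $y_i\in[v]_i$.

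Define
$$C=\{z\in H^{U^+}:z_u\in[v]_i\}.$$
For each observed vertex $w$ of $U^+$, with label $\{j\}$, define
$$C^{(w)}=\{z\in H^{U^+}:z_w=x_j\}.$$
All these sets are stable in $H^{U^+}$, because $[v]_i\prec H_i$ and $\{x_j\}=E_j\prec H_j$. The sets $C^{(w)}$ all contain $x^{U^+}$.

We claim that $C$ meets each $C^{(w)}$. Choose $z\in\widehat B$ with $z_u=v$. Both $z$ and $a^{U^+}$ belong to $C$. The projection $C_w$ is therefore a stable subalgebra of $H_j$ containing $a_j$ and $z_w$, so it contains $[z_w]_j$. Since $w$ is observed, (1) gives $z_w\in B_w$. Since $B_w\in\mathcal N_j(x)$, we get $x_j\in[z_w]_j\subseteq C_w$. This proves the claim.

By (S4), $C$ meets the intersection of all the $C^{(w)}$, which is $E^{U^+}$. By Lemma 1, $[v]_i$ contains some $v'\in E_i$. Therefore
$$y_i\in J_i\subseteq[v']_i\subseteq[v]_i,$$
and (2) holds.

Apply Lemma 3 in both directions. The families $\mathcal N_i^*(x)$ and $\mathcal N_i^*(y)$ have the same maximal members, and each maximal member contains $E_i$. Also $[x_i]_i=[y_i]_i=J_i$. Hence (6) is the same region for $x$ and $y$, and its intersection with $E$ is $G$. □

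### D. Proof of Theorem 1

For $x\in K$, let $\kappa_0(K,x)$ be the empty sequence. With $H=\operatorname{Hull}(K,x)$, define
$$\kappa_r(K,x)=\bigl(\alpha(K,x),\ \beta(H,x),\ \kappa_{r-1}(\operatorname{Next}(H,x),x)\bigr). \tag{8}$$

We prove the following by induction on $r$. *If $|K_i|\le r+1$ for all $i$ and $E=K[e]\ne\emptyset$, then $\kappa_r(K,\cdot)$ has a unique lexicographic minimizer on $E$, and this minimizer is stable in $E$.*

For $r=0$ the region is a single model. Let $r\ge1$. By Lemma 4, the first score selects the stable elements of $E$. They share a hull $H$, and $E=H[e]\prec H$. Let $G$ and $K'$ be as in Lemma 5.

The stable elements of $E$ that lie in $G$ are the stable elements of $G$, and there is at least one. So the first two scores together select exactly the stable elements of $G$. On these elements, the rest of (8) is $\kappa_{r-1}(K',\cdot)$.

We have $K'[e]=G$ and $|K'_i|\le r$. By induction, $\kappa_{r-1}(K',\cdot)$ has a unique minimizer $x^*$ on all of $G$, and $x^*$ is stable in $G$. It is therefore among the elements selected by the first two scores, and it is the unique minimizer of (8) on $E$. It is stable in $E$ by (S1). This completes the induction.

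Every score is a nonnegative integer below $2^dn$. Define $\kappa(x)$ by reading $\kappa_{d-1}(R,x)$ as an integer in base $2^dn$. This ranking is decisive and has the stated range. By Lemma 2 it is computable in polynomial time.

To find the lowest model of $e$, start with $K=R$. Compute a stable element of $E=K[e]$, its hull $H$, the region $G$ in (7), and any $x\in G$. Replace $K$ by $\operatorname{Next}(H,x)$. By the induction above, after $d-1$ rounds $K$ consists of the lowest model. □

### E. An Example

For Horn ontologies, the number of true classes is already a decisive ranking. In general, no sum of small node weights will do.

Let $D=\{0,1,\mathrm{off},\mathrm{on}\}$. Take bits $x_1,\dots,x_m$ and, for $i<j$, switches $s_{ij},t_{ij}$, with the axioms
$$s_{ij}=\mathrm{on}\ \Rightarrow\ x_i=x_j,\qquad t_{ij}=\mathrm{on}\ \Rightarrow\ x_i\ne x_j.$$
This language has bounded width: every switch that local consistency does not force on can be turned off, and what remains is a 2-CNF problem.

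Let $c\ne c'$ be bit vectors. Observe the bits on which they agree. For each pair of remaining bits, observe as on the one switch whose constraint $c$ satisfies. Observe all other switches as off. Exactly two models remain. They have bit vectors $c$ and $c'$ and identical switches.

A decisive sum of node weights must therefore take $2^m$ values, although there are only $m^2$ nodes. A polynomial ranking is obtained in two stages, in the spirit of (8). First count the switches that are on. Then take the Hamming distance to the first bit vector permitted by those switches.

### F. Necessity of Bounded Width: Proof of Theorem 3

A conservative language has bounded width if on every two-element subset some polymorphism acts as a semilattice or majority operation [10]. So under the hypothesis of Theorem 3 there is a pair, say $\{0,1\}$, with no such polymorphism. An idempotent Boolean clone without these operations consists of affine operations [11]. Hence the relation $x\oplus y\oplus z=0$ on this pair is preserved by all polymorphisms, and is definable in $\Gamma$ [6].

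Take a binary linear code of length $\ell=O(m)$, dimension at least $m$ and distance at least $\gamma\ell$, defined by $O(\ell)$ parity checks of bounded size. Such codes exist for an absolute constant $\gamma>0$ [12]. We extend it to a code whose words are all minimal, in the sense of [13].

Fix $t$ with $(1-\gamma)^t\le1/4$. Form a random parity $g$ by drawing $t$ positions independently and uniformly, and retaining each with probability $1/2$. For a nonzero codeword $w$ of weight $|w|$,
$$b_w:=\mathbb E(-1)^{g(w)}=(1-|w|/\ell)^t\in[0,1/4].$$
For distinct nonzero codewords $w,v$, it follows that
$$\Pr[g(w)=0,\ g(v)=1]=\tfrac14(1+b_w-b_v-b_{w\oplus v})\ge\tfrac18.$$
Since $4^\ell(7/8)^{11\ell}<1$, some list of $11\ell$ parities contains such a $g$ for every ordered pair $w,v$.

Build an ontology that defines the code and has a node for each listed parity. Including auxiliary nodes, it has $O(m)$ nodes and axioms. For distinct codewords $c,c'$, observe the parities on which they agree. By the choice of the list, only $c$ and $c'$ are compatible with this evidence.

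Give each codeword the least rank of a model extending it. For a decisive ranking these numbers must be pairwise distinct, so there are at least $2^m$ ranks.

For a distribution as in the theorem, give each codeword the largest probability of a model extending it. Any two of these numbers differ by a factor of at least $2$. The smallest is therefore at most $2^{1-2^m}$. □

## V. REASONING

We now prove Theorem 2 and return to the reasoning tasks of [1].

### A. The Network and Its Inference Algorithm

Put $L=(2^dn)^{2d-2}$. Give each model the integer weight
$$w(x)=d^{\,2n(L-\kappa(x))},$$
and give every other assignment weight zero. These weights have polynomial length and are computable in polynomial time. Let $P_0$ be proportional to $w$. It is faithful.

The BN has independent uniform roots for the nodes of $O$, and $b$ fair coins, where $b$ is the bit length of $d^{2nL}$. A Boolean circuit of deterministic nodes computes $w(x)$. One control node is true exactly when the coins, read as an integer, are less than $w(x)$. Then $\Pr(x,CT)=d^{-n}2^{-b}w(x)$. So the BN represents $P_0$, and it can be built in polynomial time.

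Let $w(e)$ be the total weight of the models of $e$. It is zero if $e$ is unsatisfiable, which we can test. Otherwise let $x^*$ be the lowest model of $e$. Each of the fewer than $d^n$ other models of $e$ has weight at most $d^{-2n}w(x^*)$. Hence
$$w(x^*)\le w(e)\le(1+d^{-n})\,w(x^*). \tag{9}$$

By Theorem 1, we can thus compute $P_0(e\mid f)=w(e\wedge f)/w(f)$ within a factor $1+d^{-n}$ in polynomial time. If $\delta<d^{-n}$, we instead sum over all $d^n<1/\delta$ assignments. Also, (9) gives $P_0(x^*\mid e)\ge2/3$. This proves part (a). □

### B. Meeting the Annotations

We use the sparse-solution argument from probabilistic satisfiability [14]. Consider distributions
$$P=tP_0+\sum_{x\in R}s_x\mathbf 1_x,\qquad t,s_x\ge0, \tag{10}$$
where $\mathbf 1_x$ is the point mass at $x$. Normalization and the conditions $P(e_j\wedge f_j)=r_jP(f_j)$ are $m+1$ linear equations in $t$ and the $s_x$. Their coefficients are rationals of polynomial length.

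A faithful distribution satisfying the annotations is pointwise at least $tP_0$ for some $t>0$. So the system has a solution with $t>0$. The solutions form a bounded polytope. Choose a vertex that maximizes $t$. It has $t>0$ and at most $m$ nonzero $s_x$, and by Cramer's rule its entries have polynomial length. The resulting $P$ is faithful and satisfies the annotations exactly. Store $t$ and the nonzero terms of (10).

By (9), we can approximate $P(e)$ within a factor $1+d^{-n}$, since all terms in (10) are nonnegative. We can therefore approximate $P(e\mid f)$ within a factor $1+3d^{-n}$. For smaller $\delta$ we sum over all $d^n<3/\delta$ assignments.

Finally, after clearing denominators, $P$ is proportional to an integer weight computed by a circuit of polynomial size. This circuit has the stored table and the normalizing constant of $P_0$ built in. The construction of Subsection A turns it into a BN, which proves part (b). □

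### C. Satisfiability, Overlap and Subsumption

Let $e$ be a conjunction of classes and negated classes, and let $c$ be a class. By faithfulness, $e$ is satisfiable exactly when $P(e)>0$. For satisfiable $e$, the overlap $P(c\mid e)$ is covered by the approximation scheme. The similarity measure of [1] can be written without subtraction as
$$MSC(e,c)=\frac{P(e\wedge c)}{P(c)+P(e\wedge\neg c)}.$$
It too can be approximated with small relative error. Comparing these estimates finds a class whose similarity is within a factor $1+\delta$ of the largest.

## VI. CONCLUSION, RELATED WORK AND DISCUSSION

We have shown that whenever local consistency suffices for logical reasoning in a finite-domain language, there is a faithful Bayesian translation with efficient approximate inference. The translation rests on a decisive ranking of polynomial range. Among conservative languages, such rankings characterize bounded width.

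Earlier complexity classifications take the weights as given. Exact counting is classified in [15], [16]. For Boolean languages, approximate counting is at least as hard as approximately counting independent sets in bipartite graphs, unless the language is affine [17]. Theorem 2 shows that, for bounded width, this obstacle depends on the distribution and is not forced by its support.

Another approach compiles the ontology into a probabilistic circuit [18]. Decomposable circuits with nonnegative weights cannot always be both small and faithful, because even monotone 2-CNF formulas may need decomposable circuits of exponential size [19]. Theorem 2 places no restriction on the graph of the axioms. Exact marginalization beyond known circuit models is studied in [20].

Theorem 1 can be compared with the isolation lemma [21], which uses random weights to obtain a unique minimum in one set family with good probability. Our ranking is deterministic and works for all evidence simultaneously, but it is not additive. Its Boolean case is elementary: one uses least or greatest models for Horn or dual Horn formulas, and nearest points in median graphs [22] for 2-CNF. The nearest-point idea in Subsection IV.C comes from that setting. The link between local consistency and tree unfoldings is classical [3], and the stability relation is due to Brady [8]. The new ingredient is the comparison in Lemmas 3–5, which lets tied models agree on a smaller region without knowing the evidence.

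The distribution $P_0$ is very skewed, and (10) is in general not the I-projection sought in [1]. Annotations can prescribe all marginals of any fixed order, but evidence that matches none of the stored models is governed by the ranking. Two questions remain open here. Does Theorem 3 extend to non-conservative languages? And does every language with tractable satisfiability have a faithful translation with an approximation scheme? Theorem 3 does not exclude the latter, since parity equations allow exact inference under the uniform distribution.

## REFERENCES

[1] Z. Ding, Y. Peng and R. Pan, "A Bayesian Approach to Uncertainty Modeling in OWL Ontology", *Proc. Int. Conf. on Advances in Intelligent Systems: Theory and Applications*, 2004.

[2] D. Roth, "On the Hardness of Approximate Reasoning", *Artificial Intelligence* 82, 1996.

[3] T. Feder and M. Y. Vardi, "The Computational Structure of Monotone Monadic SNP and Constraint Satisfaction", *SIAM J. Comput.* 28, 1998.

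[4] L. Barto and M. Kozik, "Constraint Satisfaction Problems Solvable by Local Consistency Methods", *J. ACM* 61, 2014.

[5] W. Spohn, "Ordinal Conditional Functions: A Dynamic Theory of Epistemic States", in *Causation in Decision, Belief Change, and Statistics*, 1988.

[6] D. Geiger, "Closed Systems of Functions and Predicates", *Pacific J. Math.* 27, 1968.

[7] B. Larose and L. Zádori, "Bounded Width Problems and Algebras", *Algebra Universalis* 56, 2007.

[8] Z. Brady, *Notes on CSPs and Polymorphisms*, arXiv:2210.07383, section on stable subalgebras.

[9] D. Zhuk, "Strong Subalgebras and the Constraint Satisfaction Problem", *J. Multiple-Valued Logic and Soft Computing* 36, 2021.

[10] A. Bulatov, "Complexity of Conservative Constraint Satisfaction Problems", *ACM Trans. Comput. Logic* 12, 2011.

[11] E. Post, *The Two-Valued Iterative Systems of Mathematical Logic*, Princeton University Press, 1941.

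[12] R. Gallager, *Low-Density Parity-Check Codes*, MIT Press, 1963.

[13] A. Ashikhmin and A. Barg, "Minimal Vectors in Linear Codes", *IEEE Trans. Inform. Theory* 44, 1998.

[14] G. Georgakopoulos, D. Kavvadias and C. Papadimitriou, "Probabilistic Satisfiability", *J. Complexity* 4, 1988.

[15] A. Bulatov, "The Complexity of the Counting Constraint Satisfaction Problem", *J. ACM* 60, 2013.

[16] M. Dyer and D. Richerby, "An Effective Dichotomy for the Counting Constraint Satisfaction Problem", *SIAM J. Comput.* 42, 2013.

[17] M. Dyer, L. A. Goldberg and M. Jerrum, "An Approximation Trichotomy for Boolean #CSP", *J. Comput. System Sci.* 76, 2010.

[18] N. Lazzari, V. Presutti and A. Vergari, "To Neuro-Symbolic Classification and Beyond by Compiling Description Logic Ontologies to Probabilistic Circuits", arXiv:2601.14894.

[19] S. Bova, F. Capelli, S. Mengel and F. Slivovsky, "A Strongly Exponential Separation of DNNFs from CNF Formulas", arXiv:1411.1995.

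[20] O. Broadrick, S. Agarwal, G. Van den Broeck and M. Bläser, "The Limits of Tractable Marginalization", *Proc. ICML*, 2025.

[21] K. Mulmuley, U. Vazirani and V. Vazirani, "Matching Is as Easy as Matrix Inversion", *Combinatorica* 7, 1987.

[22] H.-J. Bandelt and V. Chepoi, "Metric Graph Theory and Geometry: A Survey", *Contemporary Mathematics* 453, 2008.
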